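# An Exact Rank Test for Low-Speed Layered Safety via Recurrent Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layered safety-critical control certifies a reduced-order model (RoM) and relies on a tracker to carry the guarantee to the full-order model (FoM). We determine when such a tracker exists, for every $C^2$ FoM with a $C^2$ family of rest states over the RoM positions. The RoM's clearance $h$ obeys $-\alpha h\le\dot h\le\sigma h$. Its speed is below a sufficiently small cap and below an arbitrary fixed multiple of $h$. The FoM must retain a fraction of this clearance and satisfy a linear-gain tracking estimate with decay rate above $\alpha$. We prove that this is possible if and only if, at every rest state, the linearization is stabilizable at a rate above $\alpha$ and has no *real* zero in $[-\alpha,\sigma]$. No minimum-phase or relative-degree assumption is made, the obstacles are arbitrary sets, and one causal tracker works without seeing them. It sweeps back and forth along the RoM's recent path. This recurrence removes a limitation that complex zeros impose on all tracking at a fixed delay.

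## I. Introduction

A control barrier function (CBF) is easy to find for a point moving at a commanded velocity, and hard to find for the machine that the point represents. Layered control divides the task. A CBF keeps a reduced-order model (RoM) safe, and a tracker makes the full-order model (FoM) follow it. Safety carries over when the tracking error decays at a rate $\beta$ larger than the barrier rate $\alpha$ [2].

Much is known about combining the layers once a tracker is given. The tools include simulation functions [3], [4], categorical composition [5], tracking error bounds [6] and reference governors [7]. Liu and Mallada [1] observed that a tracking function need only decrease recurrently, so that a norm can replace a Lyapunov function. They still assume exponential tracking, which is the hard part for an underactuated FoM. De Sa and Ames [8] construct trackers for quadrotor-like systems, and note that in general it is unknown whether the required certificates exist. Choi et al. [9] show that safety filters can destabilize internal dynamics, and give minimum-phase conditions that prevent this.

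Classical results indicate where to look. Real unstable zeros force a trade-off between undershoot and settling time [10], and they decide whether a linear plant can be given a nonnegative impulse response [11]. A nonnegative response, as used in input shaping [12], averages past references and so preserves convex constraints only. Stable inversion [13] follows a reference exactly, but uses preview and hyperbolic zero dynamics. Path following treats timing as an extra input [14], [15], in some cases through averaging [16]. Those results concern a path known in advance, with integral or asymptotic error bounds.

This paper settles the existence question at low speed, for FoMs that can rest at each RoM position and RoMs whose speed is at most a multiple of their clearance. The necessity proofs adapt the undershoot argument of [10]. The construction draws on input shaping, path following and chattering approximations of relaxed controls [17]. Its new ingredient, Lemma 1, is a single timing law that serves every admissible path, with an error proportional to the clearance. Within this setting, the contributions are:

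1. **Exact test.** Safety transfers, under a linear-gain tracking estimate with $\beta>\alpha$, exactly when two rank conditions hold (Theorem 2).
2. **Recurrent tracker.** When they hold, a causal tracker with no knowledge of the obstacles succeeds (Theorem 1). Tracking at a fixed delay can be impossible for the same FoM (Theorem 4).
3. **A limit on retreat.** If the FoM has a positive zero, the usual CBF inequality is insufficient under such an estimate, for every $\alpha$. The FoM collides when the RoM *leaves* an obstacle too quickly (Theorem 3).

**Organization.** Section II formulates the problem. Section III states the results, and Section IV applies them to examples. Section V concludes. Proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Layered Control System

**Definition 1 (Full-Order Model).** The FoM is
$$\dot x=F(x,u),\qquad z=\Pi(x),\tag{1}$$
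with state $x\in\mathbb R^N$, input $u\in\mathbb R^m$ and safety-relevant position $z\in\mathbb R^n$.

The following assumption is in force throughout.

**Assumption 1 (Rest States).** The maps $F$ and $\Pi$ are $C^2$. On an open set $\mathcal Z\subseteq\mathbb R^n$ there are $C^2$ maps $x_e,u_e$ with $F(x_e(\rho),u_e(\rho))=0$ and $\Pi(x_e(\rho))=\rho$.

As in [6], and unlike in [1], the RoM has its own position $r$, which is not reset to $\Pi(x)$. Only its trajectories matter here.

**Definition 2 (Admissible RoM Motion).** Fix a compact set $\mathcal Z_0\subset\mathcal Z$ and constants $\alpha,\sigma,K,\bar v>0$. A locally Lipschitz pair $(r,h):[0,\infty)\to\mathcal Z_0\times(0,\infty)$ is **admissible** if, almost everywhere,
$$-\alpha h\le\dot h\le\sigma h,\qquad \|\dot r\|\le\min\{Kh,\bar v\}.\tag{2}$$
An obstacle set $\mathcal O\subseteq\mathbb R^n$ is **compatible** with it if $\operatorname{dist}(r(t),\mathcal O)\ge h(t)$ for all $t$. We extend $r$ and $h$ as constants to $t<0$.

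For example, $h(t)$ may be the value at $r(t)$ of a 1-Lipschitz CBF. Then $\dot h\ge-\alpha h$ is the usual CBF inequality, which limits approach, while $\dot h\le\sigma h$ limits retreat. For the RoM $\dot r=v$ and a differentiable CBF, the constraints (2) are convex in $v$ and are satisfied by $v=0$.

### B. Problem Statement

Following [1], we use a norm as the tracking function. Ours includes the internal state and the input:
$$V(t):=\|x(t)-x_e(r(t))\|+\|u(t)-u_e(r(t))\|.$$

**Definition 3 (Safe Transfer).** The rates $(\alpha,\sigma)$ are **transferable** if, for every compact $\mathcal Z_0\subset\mathcal Z$ and every $K>0$, there are $\bar v,\kappa,M>0$ and $\beta>\alpha$ with the following property. For every admissible motion, every compatible $\mathcal O$, and every initial error $e_0:=x(0)-x_e(r(0))$ with
$$\|e_0\|\le\kappa\min\{h(0),1\},\tag{3}$$
some input achieves, for all $t\ge0$,
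$$V(t)\le Me^{-\beta t}\|e_0\|+M\int_0^te^{-\beta(t-t')}\|\dot r(t')\|\,dt',\tag{4}$$
$$\operatorname{dist}(z(t),\mathcal O)\ge\kappa h(t).\tag{5}$$

Condition (3) plays the role of the certified initial set in [1]. Estimate (4) allows an error driven by the RoM's motion and requires no monotone decrease. The input may depend on the obstacles and on the RoM's future, so a failure of transfer rules out every controller.

**Problem.** Determine which rates are transferable, and achieve them with a causal tracker that does not know $\mathcal O$.

### C. Zeros of the FoM

Let $A_\rho,B_\rho,C_\rho$ be the Jacobians $\partial_xF,\partial_uF,\partial_x\Pi$ at the rest state over $\rho$. Differentiating the identities in Assumption 1 gives
$$A_\rho x_e'(\rho)+B_\rho u_e'(\rho)=0,\qquad C_\rho x_e'(\rho)=I.\tag{6}$$

**Definition 4 (Zero).** A number $s\in\mathbb C$ is a **zero** at $\rho$ if
$$P_\rho(s):=\begin{bmatrix}A_\rho-sI&B_\rho\\ C_\rho&0\end{bmatrix}$$
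does not have full row rank.

The test consists of two conditions at $\rho$:

- **(H1)** $[A_\rho-sI\ \ B_\rho]$ has full row rank for all $s\in\mathbb C$ with $\operatorname{Re}s\ge-\alpha$.
- **(H2)** $P_\rho(s)$ has full row rank for all *real* $s\in[-\alpha,\sigma]$.

## III. Layered Safety-Critical Control via Recurrent Tracking

### A. Recurrent Tracker

Suppose that (H1) and (H2) hold on $\mathcal Z_0$. Define the real polynomial $q_\rho$ and the polynomial matrix $Q_\rho$ by
$$q_\rho=\frac{\det(P_\rho P_\rho^\top)}{\det(P_\rho(0)P_\rho(0)^\top)},\qquad Q_\rho=\frac{P_\rho^\top\operatorname{adj}(P_\rho P_\rho^\top)}{\det(P_\rho(0)P_\rho(0)^\top)}.$$
Their degrees are bounded and their coefficients are continuous in $\rho$. Moreover $P_\rho Q_\rho=q_\rho I$, $q_\rho(0)=1$, and $q_\rho>0$ on $[-\alpha,\sigma]$. Set
$$\begin{bmatrix}X_\rho(s)\\U_\rho(s)\end{bmatrix}:=q_\rho(s)\begin{bmatrix}x_e'(\rho)\\u_e'(\rho)\end{bmatrix}+sQ_\rho(s)\begin{bmatrix}x_e'(\rho)\\0\end{bmatrix}.$$
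Multiplying by $P_\rho(s)$ and using (6) gives the first two of the identities
$$sX_\rho=A_\rho X_\rho+B_\rho U_\rho,\qquad C_\rho X_\rho=q_\rho I,\qquad X_\rho(0)=x_e'(\rho).\tag{7}$$

Thus each sufficiently smooth scalar transition $S$ from $0$ to $1$ generates rest-to-rest maneuvers of the linearization, with output profile $q_\rho(d/dt)S$. The next lemma chooses one transition for each increment of the RoM. Let $H$ be the unit step and $W(\xi):=\max\{e^{\alpha\xi},e^{-\sigma\xi}\}$. By (2),
$$h(t')\le W(t-t')\,h(t)\qquad\text{for all }t,t'.\tag{8}$$

**Lemma 1 (Sweeping).** *Let $q_\rho$ be real polynomials of degree at most $n_q$, continuous in $\rho\in\mathcal Z_0$, with $q_\rho(0)=1$ and no root in $[-\alpha,\sigma]$. For every $\varepsilon_1>0$ and integer $k\ge n_q$, there are $\tau>0$, a continuous function $\theta$, and real kernels $S_\rho(t,t')$, Borel in $(\rho,t,t')$, such that:*

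*(a) The lag $t-\theta(t)$ is periodic, takes values in $[0,\tau]$, and vanishes at $t=0$.*

*(b) $S_\rho(\cdot,t')$ is $C^k$, with uniformly bounded derivatives of orders $0,\dots,k$. It equals $0$ for $t\le t'$ and $1$ for $t\ge t'+\tau$.*

*(c) There is a function $E$, independent of $\rho$, such that for every $t$,*
$$|q_\rho(\partial_t)S_\rho(t,t')-H(\theta(t)-t')|\le E(t,t'),\qquad \int E(t,t')\,W(\theta(t)-t')\,dt'\le\varepsilon_1.$$

*Proof.* See Appendix A. ∎

Only real roots matter because a wide positive window looks locally like $e^{yt}$ with $y$ real. On such a window, $q_\rho(d/dt)$ acts almost as multiplication by $q_\rho(y)$. Dividing by this number lets the FoM follow an average of past RoM positions. That average may lie inside an obstacle, so the FoM instead visits those positions in rapid succession.

By (H1) and compactness, there is $\beta'>\alpha$ such that $(A_\rho+\beta'I,B_\rho)$ is stabilizable for all $\rho$ near $\mathcal Z_0$. Let $Y_\rho\succ0$ be the stabilizing solution of
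$$(A_\rho+\beta'I)^\top Y+Y(A_\rho+\beta'I)-YB_\rho B_\rho^\top Y+I=0.$$
It is $C^1$ in $\rho$ by the implicit function theorem. Take $k$ larger than the degrees of $q_\rho$, $X_\rho$ and $U_\rho$. The **recurrent tracker** is
$$\begin{aligned}
\begin{bmatrix}\bar x(t)\\ \bar u(t)\end{bmatrix}&=\begin{bmatrix}x_e(r(t))\\u_e(r(t))\end{bmatrix}+\int_{t-\tau}^t\begin{bmatrix}X_{r(t')}(\partial_t)\\U_{r(t')}(\partial_t)\end{bmatrix}\big[S_{r(t')}(t,t')-1\big]\,\dot r(t')\,dt',\\
u(t)&=\bar u(t)-B_{r(t)}^\top Y_{r(t)}\big(x(t)-\bar x(t)\big).
\end{aligned}\tag{9}$$
It reads the current state and the last $\tau$ time units of $r$. It uses neither $h$ nor $\mathcal O$.

**Theorem 1 (Recurrent Tracking).** *Suppose that (H1) and (H2) hold on a compact set $\mathcal Z_0\subset\mathcal Z$. For every $K>0$ and $\varepsilon\in(0,1)$, there are a tracker (9) and constants $\bar v,\kappa,M>0$, $\beta>\alpha$ with the following property. For every admissible motion and every initial state satisfying (3), the closed loop satisfies (4) and*
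$$\|z(t)-r(\theta(t))\|\le\varepsilon\,h(\theta(t))\qquad\text{for all }t\ge0.\tag{10}$$
*It also satisfies (5) for every compatible obstacle set.*

*Proof.* See Appendix B. ∎

### B. Safety Assessment

**Theorem 2 (Exact Test).** *Under Assumption 1, the rates $(\alpha,\sigma)$ are transferable if and only if (H1) and (H2) hold at every $\rho\in\mathcal Z$.*

*Proof.* Sufficiency is Theorem 1. For necessity, see Appendix C. ∎

In particular, knowing the obstacles or the RoM's future does not enlarge the set of transferable rates. For a positive zero, the failure is an actual collision, and occurs for every $\beta>0$.

**Theorem 3 (Collision on Retreat).** *Let $\lambda>0$ be a zero at $\rho$, and let $(A_\rho,B_\rho)$ be stabilizable. There is a unit vector $w$ such that, for all $M,\beta>0$, some constant $\Gamma$ has the following property. Let $f$ be Lipschitz, nondecreasing and constant after a time $T$, with $f(0)=1$ and $f(T)>\Gamma e^{\lambda T}$. Let $r(t)=\rho+\delta f(t)w$. For all sufficiently small $\delta>0$, every FoM trajectory that satisfies (4) with $e_0=0$ enters the half-space $\{w^\top(z-\rho)<0\}$.*

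*Proof.* See Appendix C. ∎

**Remark 1 (One-Sided Filters).** This RoM never approaches the half-space, so it satisfies the CBF inequality for every $\alpha$. Its speed tends to zero with $\delta$. Hence neither a smaller $\alpha$ nor a speed cap repairs a one-sided filter. Taking $h\equiv\delta$ and a steep ramp $f$ shows that, for such a FoM, the bound $\|\dot r\|\le Kh$ cannot be deleted from (2) either.

### C. Recurrence vs. Invariance

By Lemma 1(a) and (10), the FoM returns periodically to the tube $\|z-r\|\le\varepsilon h$. A classical certificate would make this tube invariant. The next result shows that this is a strictly stronger demand, even if $\varepsilon=1$ and a delay is allowed.

**Theorem 4 (Fixed-Delay Tracking).** *Suppose that (H1) holds on $\mathcal Z$.*

*(i) Let $\zeta$ be a nonreal zero at an interior point of $\mathcal Z_0$, with $-\alpha\le\operatorname{Re}\zeta\le\sigma$, and let $K>2|\zeta|$. There are no constants $\bar v,M>0$, $\beta>\alpha$, $\tau_0\ge0$ for which every admissible motion can be followed from $e_0=0$ with (4) and*
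$$\|z(t)-r(t-\tau_0)\|\le h(t-\tau_0)\qquad\text{for all }t\ge0.\tag{11}$$

*(ii) Suppose that the linearization is independent of $\rho$ and has no zero with $-\alpha\le\operatorname{Re}s\le\sigma$. Then the conclusions of Theorem 1 can be achieved with $\theta(t)=t-\tau_0$ for a constant $\tau_0$.*

*Proof.* See Appendix D. ∎

Part (ii) is a form of stable inversion [13]. Fixed-delay tracking is thus obstructed by the zeros in a vertical strip, and recurrent tracking only by those on its real segment.

### D. Effect of Disturbances

Consider $\dot x=F(x,u)+d(t)$ with
$$\|d(t)\|\le\varepsilon_0V(t)+\bar d.\tag{12}$$
The first term covers small model errors that vanish at rest. The second covers external disturbances.

**Corollary 1 (Input-to-State Safety).** *The constants in Theorem 1 can be chosen together with $\varepsilon_0,d_0>0$ so that the following holds. Under (12) with $\bar d\le d_0$, estimates (4) and (10) remain valid with $M\bar d$ added to their right-hand sides.*

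*Proof.* See Appendix B. ∎

Negative zeros enter Theorem 2 because (4) asks the internal state to decay faster than $\alpha$. For systems in normal form, Corollary 1 lets us remove that demand.

**Corollary 2 (Only Retreat Is Limited).** *Consider the FoM*
$$z^{(p)}=u,\qquad \dot\eta=\varphi(\eta,\dot z,\dots,z^{(p-1)},u),$$
*where $\varphi$ is $C^2$, $\varphi(0)=0$, and the linearization at the rest states $(\rho,0,\dots,0)$ is stabilizable. Let $\lambda_*$ be the smallest positive real eigenvalue of $\partial_\eta\varphi(0)$, or $\infty$ if there is none. Replace $\beta>\alpha$ by $\beta>0$ in Definition 3. Then $(\alpha,\sigma)$ is transferable if and only if $\sigma<\lambda_*$. In that case a causal tracker that does not know $\mathcal O$ suffices.*

*Proof.* See Appendix E. ∎

## IV. Case Study

The double integrator of [1] is controllable and has no zeros, so all rates are transferable. The same holds for the ball and beam,
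$$\ddot z=b(z\dot\vartheta^2-g_0\sin\vartheta),\qquad\ddot\vartheta=u,\qquad b,g_0>0.$$
It has no well-defined relative degree at rest, but its linearization is a chain of four integrators.

Now let a base move in the plane and carry one pendulum for each axis:
$$\ddot z_i=u_i,\qquad L\ddot\vartheta_i=\pm g_0\sin\vartheta_i-u_i\cos\vartheta_i,\qquad i=1,2.$$
The base must avoid the obstacles. The linearization is controllable for both signs. Put $\omega_0=\sqrt{g_0/L}$.

With the plus sign the pendulums are upright, as in a balancing robot, and the zeros are $\pm\omega_0$. Theorem 2 gives transfer exactly when $\alpha<\omega_0$ and $\sigma<\omega_0$, and by Theorem 4(ii) a fixed delay suffices. If the lean angles may settle at their own rate, Corollary 2 leaves only $\sigma<\omega_0$. For $L=1$ m, the critical doubling time of the clearance is $(\ln2)/\omega_0\approx0.22$ s.

With the minus sign the pendulums hang, as in a crane, and the zeros are $\pm i\omega_0$. Fixed-delay tracking requires $K\le2\omega_0$, whatever the delay and the speed cap. The recurrent tracker achieves every $K$, $\alpha$ and $\sigma$, below a speed cap that depends on them.

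## V. Conclusion and Future Work

For FoMs with smooth rest states, low-speed safety transfer in the sense of Definition 3 is decided by stabilizability and real zeros. A positive zero adds an upper bound on $\dot h$ to the familiar lower bound. Recurrence, introduced in [1] to simplify tracking certificates, also permits RoM motions for which the clearance tube cannot be made invariant.

The constants have not been optimized. The sweep may require large gains, and hence a small speed cap. Quantifying this cost is left open, as are FoMs that rest on a periodic gait and nonholonomic FoMs, which violate (H1) and need a weaker tracking estimate.

## References

[1] J. Liu and E. Mallada, "Safety-critical control via recurrent tracking functions," arXiv:2510.01147, 2025.

[2] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

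[3] M. H. Cohen, N. Csomay-Shanklin, W. D. Compton, T. G. Molnar, and A. D. Ames, "Safety-critical controller synthesis with reduced-order models," arXiv:2411.16479, 2024.

[4] N. Bousias, C. Stamouli, A. Tsiamis, and G. Pappas, "On transferring safety certificates across dynamical systems," arXiv:2602.03987, 2026.

[5] A. D. Ames, J. Moeller, M. de Sa, and P. Tabuada, "Safety of layered control systems via control barrier morphisms," arXiv:2610.38108, 2026.

[6] M. Chen et al., "FaSTrack: A modular framework for real-time motion planning and guaranteed safe tracking," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] M. M. Nicotra and E. Garone, "The explicit reference governor," *IEEE Control Syst. Mag.*, vol. 38, 2018.

[8] M. de Sa and A. D. Ames, "Constructive safety-critical control for a class of underactuated systems: A hierarchical approach," arXiv:2610.10987, 2026.

[9] J. J. Choi, C. J. Tomlin, S. Sastry, and K. Sreenath, "When are safety filters safe? On minimum phase conditions of control barrier functions," arXiv:2508.07684, 2025.

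[10] K. Lau, R. H. Middleton, and J. H. Braslavsky, "Undershoot and settling time tradeoffs for nonminimum phase systems," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[11] S. Darbha, "On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response," *Automatica*, vol. 39, 2003.

[12] N. C. Singer and W. P. Seering, "Preshaping command inputs to reduce system vibration," *J. Dyn. Syst. Meas. Control*, vol. 112, 1990.

[13] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[14] A. P. Aguiar, J. P. Hespanha, and P. V. Kokotović, "Path-following for nonminimum phase systems removes performance limitations," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[15] D. B. Dačić, D. Nešić, and P. V. Kokotović, "Path-following for nonlinear systems with unstable zero dynamics," *IEEE Trans. Autom. Control*, vol. 52, 2007.

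[16] D. B. Dačić, D. Nešić, A. R. Teel, and W. Wang, "Path following for nonlinear systems with unstable zero dynamics: An averaging solution," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[17] J. Warga, *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

[18] L. J. Landau, "Bessel functions: Monotonicity and bounds," *J. London Math. Soc.*, vol. 61, 2000.

[19] A. Kelley, "The stable, center-stable, center, center-unstable, unstable manifolds," *J. Differential Equations*, vol. 3, 1967.

## Appendix

The letter $c$ denotes positive constants that may change from line to line.

### A. Proof of Lemma 1

**1) Inversion on a wide window.** By compactness, choose $\gamma>0$ such that no $q_\rho$ vanishes on $[-\alpha-3\gamma,\sigma+3\gamma]$. Put $\mu(\xi)=e^{-\gamma|\xi|}/W(\xi)$, so that $\int\mu W=2/\gamma$.

For an integer $\Lambda>k+1$, let $g$ be the probability density proportional to $(1-\xi^2/\Lambda^2)_+^\Lambda$, and let $G$ be its distribution function. Constants in this step are independent of $\rho$ and $\Lambda$. Write $D=d/d\xi$, $\nu=\xi/\Lambda$ and $y(\nu)=-2\nu/(1-\nu^2)$. For smooth $f$ and $|\nu|<1$,
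$$D[f(\nu)g]=\big(y(\nu)f(\nu)+\Lambda^{-1}f'(\nu)\big)g.\tag{13}$$

The function $y$ decreases from $+\infty$ to $-\infty$. Hence $I_j=y^{-1}([-\alpha-j\gamma,\sigma+j\gamma])$, $j=1,2,3$, are strictly nested compact subintervals of $(-1,1)$. Choose a smooth $\chi$ supported in $I_3$ and equal to $1$ near $I_2$. With $\tilde q_\rho(s)=(q_\rho(s)-1)/s$, define
$$b_\rho(\nu)=-\chi(\nu)\frac{\tilde q_\rho(y(\nu))}{q_\rho(y(\nu))},\qquad S^0_\rho(\xi)=G(\xi)+b_\rho(\nu)g(\xi),$$
$$\Delta_\rho:=q_\rho(D)S^0_\rho-G=\tilde q_\rho(D)g+q_\rho(D)[b_\rho g].$$
The function $\Delta_\rho$ is jointly continuous and vanishes for $|\xi|\ge\Lambda$. We claim that, for large $\Lambda$,
$$|\Delta_\rho|\le\frac c\Lambda\,(g*\mu)\quad\text{on }\mathbb R.\tag{14}$$

For $\nu\in I_2$, iterating (13) gives
$$\Delta_\rho=\big(\tilde q_\rho(y)+q_\rho(y)b_\rho+O(1/\Lambda)\big)g=O(1/\Lambda)\,g.$$
For large $\Lambda$, the logarithmic slope $y$ of $g$ is uniformly bounded on $[\xi-1,\xi+1]$. Therefore $(g*\mu)(\xi)\ge c\,g(\xi)$, which proves (14) on $I_2$.

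On all of $(-1,1)$, iterating (13) gives $|\Delta_\rho|\le c(1-\nu^2)^{-n_q}g$. Let $\nu_1<\nu_2$ be the right endpoints of $I_1$ and $I_2$. The logarithmic slope of $\mu$, and hence of $g*\mu$, is at least $-(\alpha+\gamma)$. So for $\nu_1\le\nu<1$,
$$(g*\mu)(\xi)\ge c\,g(\Lambda\nu_1)e^{-(\alpha+\gamma)\Lambda(\nu-\nu_1)}=c\,g(\xi)e^{\Lambda\Phi(\nu)},$$
where
$$\Phi(\nu)=\ln\frac{1-\nu_1^2}{1-\nu^2}-(\alpha+\gamma)(\nu-\nu_1).$$
We have $\Phi(\nu_1)=0$ and $\Phi'=-y-\alpha-\gamma>0$ on $(\nu_1,1)$. Also $(1-\nu^2)^{-1}\le ce^{\Phi(\nu)}$. Thus, for $\nu\ge\nu_2$,
$$\frac{|\Delta_\rho|}{g*\mu}\le c\,e^{-(\Lambda-n_q)\Phi(\nu_2)}\le\frac c\Lambda.$$
To the left of $I_2$, the same argument applies after reflection, with $\sigma$ in place of $\alpha$. This proves (14). Fix $\Lambda$ so large that $|\Delta_\rho|\le(\gamma\varepsilon_1/4)(g*\mu)$.

**2) From an average to a sweep.** Let $a(\phi)=G^{-1}(|\phi|/\pi)\in[-\Lambda,\Lambda]$ for $|\phi|\le\pi$, extended $2\pi$-periodically. This function is continuous, $a(0)=-\Lambda$, and $a(\phi)$ has density $g$ when $\phi$ is uniform. Define
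$$\Sigma_\rho(\xi,\phi)=H(\xi-a(\phi))+\frac{\Delta_\rho(\xi)}{(g*\mu)(\xi)}\,\mu(\xi-a(\phi)).\tag{15}$$
Its mean over $\phi$ is $G+\Delta_\rho=q_\rho(D)S^0_\rho$. Hence $\Psi_\rho:=\Sigma_\rho-q_\rho(D)S^0_\rho$ has mean zero in $\phi$. It vanishes for $|\xi|>\Lambda$.

Let $\mathcal E=L^1([-\Lambda,\Lambda];C(\mathcal Z_0))$, with complex scalars and norm $\int\sup_\rho|\cdot|\,d\xi$. The map $\phi\mapsto\Psi(\cdot,\phi)$ is continuous into $\mathcal E$. Put
$$\varepsilon_2=\frac{\varepsilon_1}{8\max_{|\xi|\le2\Lambda}W(\xi)}.$$
By Fejér's theorem and the density of smooth functions, there are $\Psi_l\in C_c^\infty((-\Lambda,\Lambda);C(\mathcal Z_0))$ such that
$$\sup_\phi\Big\|\Psi(\cdot,\phi)-\sum_{0<|l|\le l_0}\Psi_le^{il\phi}\Big\|_{\mathcal E}\le\varepsilon_2.\tag{16}$$

**3) Spreading the spectrum.** As $\rho$ varies, a root of $q_\rho$ may meet any given frequency. We therefore make each harmonic small. The Bessel functions satisfy
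$$e^{ilR\sin\psi}=\sum_{j\in\mathbb Z}J_j(lR)e^{ij\psi},$$
with absolute convergence, and $|J_j(x)|\le|x|^{-1/3}$ for all integers $j$ and real $x\ne0$ [18]. Substituting $\phi=R\sin\psi$ turns the sum in (16) into $\sum_j\Xi_je^{ij\psi}$, where $\Xi_j=\sum_lJ_j(lR)\Psi_l$. Moreover,
$$|\Xi_{j,\rho}(\xi)|\le R^{-1/3}\bar\Psi(\xi),\qquad\bar\Psi:=\sum_l\sup_\rho|\Psi_{l,\rho}|.$$
Choose $R$ with $n_qR^{-1/3}\int\bar\Psi\le\varepsilon_2$. Then choose $j_0$ with $\sum_{|j|>j_0}\|\Xi_j\|_{\mathcal E}\le\varepsilon_2$.

**4) Inversion at high frequency.** For $\Omega>0$, let $\mathcal N_\rho$ be the set of integers $|j|\le j_0$ such that $ij\Omega$ is at distance at least $\Omega/2$ from every root of $q_\rho$. Each root excludes at most one index, so at most $n_q$ are excluded. By Rouché's theorem, exclusion of a given index is an open condition on $\rho$.

Set $\tau=2\Lambda$, $\xi=t-t'-\Lambda$, and
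$$\theta(t)=t-\Lambda-a(R\sin\Omega t),\qquad S_\rho(t,t')=S^0_\rho(\xi)+\operatorname{Re}\sum_{j\in\mathcal N_\rho}\frac{\Xi_{j,\rho}(\xi)e^{ij\Omega t}}{q_\rho(ij\Omega)}.$$
The kernels are Borel, and (a) holds.

Write $q_\rho(s)=\prod_\zeta(1-s/\zeta)$, with roots repeated by multiplicity. For $j\in\mathcal N_\rho$, each root satisfies $|\zeta|\le(1+2j_0)|\zeta-ij\Omega|$. Hence $|q_\rho(ij\Omega)|\ge(1+2j_0)^{-n_q}$, and (b) follows for each fixed $\Omega$. Furthermore, uniformly in $\rho$, $\xi$ and $j\in\mathcal N_\rho$,
$$\frac{q_\rho(\partial_t)[\Xi_{j,\rho}e^{ij\Omega t}]}{q_\rho(ij\Omega)}=e^{ij\Omega t}\prod_\zeta\Big(1+\frac D{ij\Omega-\zeta}\Big)\Xi_{j,\rho}=e^{ij\Omega t}\big(\Xi_{j,\rho}+O(1/\Omega)\big).$$
Choose $\Omega$ so that these remainders total at most $\varepsilon_2/(2\Lambda)$.

The difference $q_\rho(\partial_t)S_\rho-\Sigma_\rho(\xi,R\sin\Omega t)$ now consists of four errors: the error in (16), the tail $|j|>j_0$, the excluded indices, and the remainders. Each has a majorant independent of $\rho$, supported in $|\xi|\le\Lambda$, with integral at most $\varepsilon_2$. Since $\xi-a(R\sin\Omega t)=\theta(t)-t'$, together they contribute at most $\varepsilon_1/2$ to the integral in (c). The second term of (15) contributes at most $(\gamma\varepsilon_1/4)\int\mu W=\varepsilon_1/2$. This proves (c). ∎

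### B. Proof of Theorem 1 and Corollary 1

We treat the disturbed system (12). Theorem 1 is the case $d=0$, $\bar d=0$. Apply Lemma 1 with $\varepsilon_1=\varepsilon/(2K)$, and fix $\beta\in(\alpha,\beta')$. Constants below may depend on these choices. They do not depend on the motion, or on $\bar v,\kappa,\varepsilon_0,d_0$ once these are small.

**1) The planned trajectory.** Let
$$\ell(t)=\int_{t-\tau}^t\|\dot r\|\,dt'\le\tau\bar v,\qquad\tilde x=\bar x-x_e(r),\qquad\tilde u=\bar u-u_e(r).$$
By Lemma 1(b), $\|\tilde x\|+\|\tilde u\|\le c\ell$. Since $X_\rho(0)=x_e'(\rho)$, we can rewrite (9) as
$$\bar x(t)=x_e(r(0))+\int_0^\infty X_{r(t')}(\partial_t)S_{r(t')}(t,t')\,\dot r(t')\,dt'.$$
Differentiating under the integral and using (7) gives
$$\dot{\bar x}(t)=\int_{t-\tau}^t(AX+BU)_{r(t')}(\partial_t)\big[S_{r(t')}(t,t')-1\big]\dot r(t')\,dt'.$$
The matrices $A,B,C$ are $C^1$ in $\rho$, so they vary by $O(\ell)$ over the window. Consequently,
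$$\dot{\bar x}=A_r\tilde x+B_r\tilde u+O(\ell^2).\tag{17}$$
Similarly, $C_\rho X_\rho=q_\rho I$ and $\int_{t-\tau}^t[H(\theta(t)-t')-1]\dot r\,dt'=r(\theta(t))-r(t)$ give
$$r+C_r\tilde x-r(\theta)=\int_{t-\tau}^t\big[q_{r(t')}(\partial_t)S_{r(t')}-H(\theta-t')\big]\dot r(t')\,dt'+O(\ell^2).$$
By (2) and (8), $\|\dot r(t')\|\le KW(\theta-t')h(\theta)$. Lemma 1(c) therefore yields
$$\|r+C_r\tilde x-r(\theta)\|\le\tfrac\varepsilon2h(\theta)+c\ell^2.\tag{18}$$

**2) The feedback error.** Let $e=x-\bar x$. Then $e(0)=e_0$ and $V\le c(\ell+\|e\|)$. While $\|e\|\le\varepsilon_0$, Taylor's formula at the rest state over $r(t)$ and (17) give
$$\dot e=(A_r-B_rB_r^\top Y_r)e+O(\ell^2+\|e\|^2)+d.$$
Put $\|e\|_Y=(e^\top Y_re)^{1/2}$. The Riccati equation, the bound $\|\frac d{dt}Y_r\|\le c\bar v$ and (12) imply, almost everywhere,
$$\tfrac d{dt}\|e\|_Y\le-\beta'\|e\|_Y+c(\bar v+\varepsilon_0)(\|e\|_Y+\ell)+c\bar d.$$
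If $c(\bar v+\varepsilon_0)\le\beta'-\beta$, it follows that
$$\|e(t)\|\le ce^{-\beta t}\|e_0\|+c(\bar v+\varepsilon_0)\int_0^te^{-\beta(t-t')}\ell(t')\,dt'+c\bar d.\tag{19}$$
The right-hand side is at most $c(\kappa+\bar v+d_0)$. Take $\kappa,\bar v,d_0$ so small that this is less than $\varepsilon_0$. Then $\|e\|$ never reaches $\varepsilon_0$, the solution is global, and (19) holds for all $t\ge0$.

Both $\ell(t)$ and, by Fubini's theorem, the integral in (19) are at most $c\int_0^te^{-\beta(t-t')}\|\dot r\|\,dt'$. This proves (4), with the added term $M\bar d$.

**3) Safety.** By (2) and (8), $\ell(t)\le ch(t)$, and so $\ell(t)^2\le c\bar vh(t)$. Since $\beta>\alpha$, (8) and (3) also give
$$\int_0^te^{-\beta(t-t')}\ell(t')\,dt'\le ch(t),\qquad e^{-\beta t}\|e_0\|\le\kappa h(t).$$
In addition, $h(t)\le e^{\sigma\tau}h(\theta(t))$ and $z=r+C_r\tilde x+O(\ell^2+\|e\|)$. Combining these bounds with (18) and (19),
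$$\|z-r(\theta)\|\le\big[\tfrac\varepsilon2+c(\bar v+\varepsilon_0+\kappa)\big]h(\theta)+c\bar d.$$
Choosing first $\varepsilon_0$ and then $\kappa,\bar v,d_0$ small proves (10), with the added term $M\bar d$.

When $\bar d=0$, every compatible set satisfies
$$\operatorname{dist}(z(t),\mathcal O)\ge(1-\varepsilon)h(\theta(t))\ge(1-\varepsilon)e^{-\sigma\tau}h(t).$$
This is (5), after decreasing $\kappa$ if necessary. ∎

### C. Proofs of Theorems 2 and 3

Let $\zeta$ be a zero at $\rho$. Choose $(p,w)\ne0$ with
$$p^*(A_\rho-\zeta I)+w^*C_\rho=0,\qquad p^*B_\rho=0.$$
By (6),
$$\zeta\,p^*x_e'(\rho)=w^*.\tag{20}$$
If $[A_\rho-\zeta I\ \ B_\rho]$ has full row rank, then $w\ne0$, and hence $\zeta\ne0$. In that case normalize $\|w\|=1$. For real $\zeta$, take $p$ and $w$ real.

Let $\mathcal Z_0$ be a small closed ball around $\rho$. Each test motion below is prescribed on $[0,T]$ and held constant afterwards. It has amplitude $O_T(\delta)$, so for fixed $T$ and small $\delta$ it stays in $\mathcal Z_0$ and obeys the speed cap. By (4), $(x,u)$ stays within $O_T(\delta)$ of the rest state over $\rho$.

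Set $\eta=p^*(x-x_e(\rho))$. Taylor's formula gives $\dot\eta=\zeta\eta-w^*(z-\rho)+O_T(\delta^2)$, so
$$e^{-\zeta T}\eta(T)-\eta(0)=-\int_0^Te^{-\zeta t}w^*(z-\rho)\,dt+O_T(\delta^2).\tag{21}$$

**1) Necessity of (H1).** If (H1) fails, we can take $w=0$, $p\ne0$ and $\operatorname{Re}\zeta\ge-\alpha$. Use $r\equiv\rho$, $h\equiv1$, no obstacles, and $e_0=\delta v$, where $v$ is a real unit vector with $p^*v\ne0$. Divide (21) by $\delta$, use (4), and let $\delta\to0$. This gives
$$|p^*v|\le M\|p\|e^{-(\beta+\operatorname{Re}\zeta)T},$$
which is false for large $T$.

**2) A resonance bound.** Suppose that $\|w\|=1$ and $a:=\operatorname{Re}\zeta>-\beta$. Take $e_0=0$ and
$$r(t)=\rho+\delta\operatorname{Re}(e^{\zeta t}w),\qquad0\le t\le T.\tag{22}$$
By (4), $V(T)\le M\delta|\zeta|e^{aT}/(\beta+a)$. Thus $|\eta(0)|+|e^{-\zeta T}\eta(T)|\le c\delta$, with $c$ independent of $T$ and $\delta$. By (21),
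$$\Big|\int_0^Te^{-\zeta t}w^*(z-\rho)\,dt\Big|\le c\delta+O_T(\delta^2).\tag{23}$$

**3) Necessity of (H2).** Suppose that (H1) holds and that $\zeta\in[-\alpha,\sigma]$ is a zero. Use (22) with
$$h(t)=\delta e^{\zeta t},\qquad K=|\zeta|,\qquad\mathcal O=\{z:w^\top(z-\rho)\le0\}.$$
The motion is admissible and $\mathcal O$ is compatible. By (5), $w^\top(z-\rho)\ge\kappa\delta e^{\zeta t}$ on $[0,T]$. Dividing (23) by $\delta$ and letting $\delta\to0$ gives $\kappa T\le c$ for every $T$. This contradiction completes the proof of Theorem 2. ∎

**4) Proof of Theorem 3.** Take $\zeta=\lambda$. Stabilizability gives $w\ne0$. Choose $T'\ge0$ with $\lambda\|p\|Me^{-\beta T'}\le\frac12$, and set $\Gamma=2e^{\lambda T'}$. Since $\int\|\dot r\|\,dt\le\delta f(T)$, equations (20) and (4) give
$$\lambda\eta(0)=\delta+O(\delta^2),\qquad\lambda\eta(T+T')\ge\tfrac12\delta f(T)-O(\delta^2).$$
The remainders may depend on $f$, $T$ and $T'$, but not on the trajectory. If $w^\top(z-\rho)\ge0$ on $[0,T+T']$, then (21) on this interval gives
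$$\eta(T+T')\le e^{\lambda(T+T')}\eta(0)+O(\delta^2).$$
Hence $f(T)\le\Gamma e^{\lambda T}+O(\delta)$, which is false for small $\delta$. ∎

### D. Proof of Theorem 4

**(i)** Write $\zeta=a+i\omega$ with $\omega\ne0$. By (H1) we can normalize $\|w\|=1$. The motion (22) is admissible with $h(t)=\delta|\zeta|e^{at}/K$. For $\tau_0\le t\le T$,
$$e^{-\zeta t}w^*\big(r(t-\tau_0)-\rho\big)=\frac\delta2e^{-\zeta\tau_0}\big(1+e^{-2i\omega(t-\tau_0)}w^*\bar w\big).$$
The oscillating term has integral $O(\delta)$, uniformly in $T$. By (11), replacing $r(t-\tau_0)$ by $z(t)$ changes the expression by at most $\delta|\zeta|e^{-a\tau_0}/K$. The interval $[0,\tau_0]$ contributes $O(\delta)$ to (23), again uniformly in $T$. Dividing (23) by $\delta$ and letting $\delta\to0$ gives
$$e^{-a\tau_0}\Big(\frac12-\frac{|\zeta|}K\Big)(T-\tau_0)\le c.$$
Since $K>2|\zeta|$, this is false for large $T$.

**(ii)** The Smith form of $P$ provides a real polynomial $q$ and a real polynomial matrix $Q$ with $PQ=qI$ and $q(0)=1$, where the roots of $q$ are the zeros. Use these to define $X_\rho$ and $U_\rho$.

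The rational function $(1/q(s)-1)/s$ is strictly proper and has no pole in the closed strip $-\alpha\le\operatorname{Re}s\le\sigma$. By partial fractions, it is the two-sided Laplace transform there of a real function $f$ for which $|f|W$ decays exponentially at both ends. In the sense of distributions, $q(D)(H+f)=H$.

Let $\phi$ be a compactly supported mollifier. Let $\chi$ be a smooth cutoff supported in $[-1,1]$ and equal to $1$ near $0$. Put $S=\phi*H+\chi(\cdot/\tau_0)(\phi*f)$. Then
$$q(D)S-H=(\phi*H-H)-q(D)\big[(1-\chi(\cdot/\tau_0))(\phi*f)\big].$$
Choosing first $\phi$ narrow and then $\tau_0$ large makes $\int|q(D)S-H|\,W\le\varepsilon_1$. The kernel $S(t-t'-\tau_0)$ therefore satisfies Lemma 1(b) and (c), with $\tau=2\tau_0$ and $\theta(t)=t-\tau_0$. Appendix B uses only these properties and $0\le t-\theta(t)\le\tau$, so it applies unchanged. ∎

### E. Proof of Corollary 2

The zeros are the eigenvalues of $\partial_\eta\varphi(0)$. If $\sigma\ge\lambda_*$, apply steps 2 and 3 of Appendix C with $\zeta=\lambda_*$. They need only $\beta>0$ and $w\ne0$, and the latter follows from stabilizability. So transfer fails.

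Let $\sigma<\lambda_*$, and write $\omega=(\dot z,\dots,z^{(p-1)},u)$. Choose linear coordinates $\eta=(\eta_s,\eta_u)$ in which $\partial_\eta\varphi(0)=\operatorname{diag}(A_s,A_u)$, where $A_s$ is Hurwitz and the spectrum of $A_u$ lies in $\operatorname{Re}s\ge0$. By the stable manifold theorem [19], $\dot\eta=\varphi(\eta,0)$ has a locally invariant $C^2$ graph $\eta_u=\psi(\eta_s)$ with $\psi(0)=0$ and $\psi'(0)=0$.

Put $\hat\eta=\eta_u-\psi(\eta_s)$. Its time derivative is a $C^1$ function of $(\eta_s,\hat\eta,\omega)$ that vanishes when $\hat\eta=0$ and $\omega=0$. Hence
$$z^{(p)}=u,\qquad\dot{\hat\eta}=A_u\hat\eta+B_u\omega+d,\qquad\|d\|\le o(1)\,(\|\hat\eta\|+\|\omega\|),\tag{24}$$
where $B_u$ is the $\eta_u$-block of $\partial_\omega\varphi(0)$ and $o(1)\to0$ as $(\eta,\omega)\to0$.

The linear part of (24) is a quotient of a stabilizable system and has no eigenvalue in $\operatorname{Re}s<0$. It is therefore controllable. Its zeros are the eigenvalues of $A_u$. None is negative, none equals $0$ by (20), and none lies in $(0,\sigma]$. Thus (H1) and (H2) hold for every $\alpha$.

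Apply Corollary 1 to this linear system with $\bar d=0$, and call its tracking function $\hat V$. Its conclusions hold as long as $(\eta,\omega)$ stays in a neighborhood of $0$ on which $\|d\|\le\varepsilon_0\hat V$. In a small such neighborhood, $\dot\eta_s=A_s\eta_s+O(\|\eta_s\|^2+\hat V)$. So, for some $\beta_1\in(0,\beta)$,
$$\|\eta_s(t)\|\le ce^{-\beta_1t}\|\eta_s(0)\|+c\int_0^te^{-\beta_1(t-t')}\hat V(t')\,dt'.$$
The initial error of (24) is at most $c\|e_0\|$, so both $\hat V$ and $\|\eta_s\|$ are $O(\kappa+\bar v)$. After decreasing $\kappa$ and $\bar v$, the trajectory never leaves the neighborhood.

The output $z$ is the same in both systems, so (5) holds. Finally, $V\le c(\hat V+\|\eta_s\|)$ gives (4) with rate $\beta_1$. ∎
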